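# Pooling Passes and Memory in Streaming Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ cooperating players who face the same $n$ stochastic arms for $T$ rounds. Each player reads the arms from its own $P$-pass stream and can store at most $m<n$ of them. The players share their observations but cannot hand arms to one another. We determine the optimal total regret up to polylogarithmic factors for all $K$, $P$, $2\le m<n$ and $T\ge nK$. For $P\ge2$, the exponent of $T$ is that of a single player with $K(P-1)+1$ passes if $Km<n$, and it is $1/2$ if $Km\ge n$. For $P=1$, the exponent of $T$ stays at $2/3$, and the memory determines the exponent of $K$, which runs through $0,\frac29,\frac27,\frac{14}{45},\dots$ as $m$ decreases.

## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a player repeatedly pulls one of $n$ arms with unknown mean rewards. Its regret is the expected loss against always pulling the best arm. Over $T$ rounds, the optimal worst-case regret is $\Theta(\sqrt{nT})$.

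In the streaming model, the player reads the arms in $P$ passes, stores at most $m$ of them, and can pull only stored arms. Write
$$\alpha_q=\frac{2^q}{2^{q+1}-1}.$$
Agarwal, Khanna and Patil [AKP22] showed that with small memory the regret grows as $T^{\alpha_P}$. He, Ye and Zhang [HYZ24] gave the rate $\big((n-m)^3/n^2\big)^{1-\alpha_P}T^{\alpha_P}$ for all $2\le m<n$. In their result, a player who is one slot short has the same exponent as a player with two slots, and only further passes lower it.

This raises the question of whether the missing slot or the extra pass has to be the player's own. Suppose that several players face the same arms and tell each other what they see. Two players with $n/2$ slots each can watch all arms, yet neither can pull an arm held by the other. Likewise, a pass made by one player informs everybody but brings no arm into anybody else's memory. *Can passes and memory be pooled?*

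We answer this question for all parameter values. With at least two passes, the memories add up. The passes also add up, after one pass is deducted for each player but one. With a single pass, neither resource can be pooled to improve the exponent of $T$, and a different trade-off appears between memory and team size.

### 1.1 Main results

Let $R^*$ be the minimax regret summed over the $K$ players, in the model of Section 2.1. Throughout, $2\le m<n$ and $T\ge nK$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers of $\log T$, and $x_+=\max\{x,0\}$. Define
$$q=K(P-1)+1,\qquad \kappa=\frac{(n-Km)_+^3}{n^2},\qquad \kappa'=\frac{(n-m)^3}{n^2},$$
$$\Phi=\Big(\kappa^{\,2^{q-1}-1}\,\kappa'^{\,2^{q-1}}\,T^{\,2^q}\Big)^{\frac1{2^{q+1}-1}}.$$

**Theorem 1.** *If $P\ge2$, then $R^*=\tilde\Theta\big(\sqrt{nKT}+\Phi\big)$.*

The term $\sqrt{nKT}$ is the regret of a team with unlimited memory. For $K=1$, the quantity $\Phi$ is the rate of [HYZ24]. With two passes, a second player improves the rate from $T^{4/7}$ to $T^{8/15}$ if $m<n/2$, and to $T^{1/2}$ if $m\ge n/2$. Once $K\ge\log_2\log_2T$, two passes and two slots per player achieve $\tilde O(\sqrt{nKT})$, however large $n$ is.

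For a single pass, write
$$\frac{n-1}{m-1}=b+f,\qquad b\in\{1,2,\dots\},\quad 0<f\le1.$$
Put $f_l=1$ for $l<b$ and $f_b=f$, and define
$$\gamma_l=\frac13\Big(1-\frac1{2^l-1}\Big),\qquad \Psi=n^{1/3}T^{2/3}\max_{1\le l\le b}K^{\gamma_l}f_l^{\alpha_{l-1}}.$$

**Theorem 2.** *If $P=1$, then $R^*=\tilde\Theta\big(\sqrt{nKT}+\Psi\big)$.*

If $m>n/2$, then $\Psi$ does not depend on $K$: the whole team pays the price of streaming only once. As $n/m$ grows, $\Psi$ approaches $(nK)^{1/3}T^{2/3}$. For one player, the regret has the same order throughout $\log^*n\lesssim m\le n/20$ [Wan23]. For a team, memory affects the rate polynomially in this range as well.

These theorems allow the players to keep and share all statistics. The pooling of passes needs much less.

**Theorem 3.** *There is an algorithm in which each player stores two arms and $O(1)$ numbers, at most $q$ numbers are broadcast in the whole game, and each player has regret $\tilde O(n^{1-\alpha_q}T^{\alpha_q})$.*

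**Table 1: Total regret for fixed $n$ and $m$.**

| | Setting | Regret |
|---|---|---|
| [HYZ24] | one player | $\tilde\Theta(T^{\alpha_P})$ |
| [HYZ24], run by each player | $K$ players | $\tilde O(KT^{\alpha_P})$ |
| Theorem 1 | $P\ge2$, $Km<n$ | $\tilde\Theta(T^{\alpha_{K(P-1)+1}})$ |
| Theorem 1 | $P\ge2$, $Km\ge n$ | $\tilde\Theta(\sqrt{KT})$ |
| Theorem 2 | $P=1$ | $\tilde\Theta(\sqrt{KT}+K^{\gamma_b}T^{2/3})$ |

We let an adaptive adversary order the streams, and all upper bounds hold against it. The lower bound of Theorem 2 uses a single fixed order, and so does that of Theorem 1 when $m\le n/(8Kq)$. For larger $m$, the exponent of $T$ in Theorem 1 also holds for orders fixed in advance, but our proof of the exact dependence on $n$ and $m$ uses adaptivity. We have not optimized logarithmic factors, and for $K=1$ those in [HYZ24] are smaller.

### 1.2 Overview of our algorithms and techniques

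A pass serves two purposes. It measures the best mean, and it brings a good arm into memory. The measurement must be repeated at increasing precision, but any player can make it for the whole team. Each player must fetch a good arm itself, but one pass suffices for all precisions together. The player stays with an arm until that arm is shown to be worse than the team's estimate, and then moves on. In this way it never moves past the best arm.

So each player reserves its last pass for fetching, and the players take turns spending the other $K(P-1)$ passes on measurement. One reserved pass can also make the final measurement, which gives $q$ measurements in all.

With a single pass, a player who measures has to discard arms for good. This is less risky if many teammates have already sampled those arms. We therefore send players forward in tiers of decreasing size, each tier sampling the arms that the next one will discard. The number of tiers determines the exponent of $K$.

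**Comparison with the lower bound in [HYZ24].** As in that work, we compare an instance of fair coins with small perturbations of it. Their induction runs over passes, which has no direct analogue when the players are at different points of different passes. For $P\ge2$, we use fixed time intervals and an amortized count showing that each interval nearly exhausts a new pass. For $P=1$, we bound a $3/2$-moment of the players' positions, one block of the stream at a time.

### 1.3 Related work

Single-pass regret was studied in [MPK21, Wan23], multi-pass regret in [AKP22, LZWL23, HYZ24], and gap-dependent regret with large memory in [YZZ25]. We use several ideas from this line of work:

- Carrying an estimate of the best mean between passes comes from [AKP22].
- Keeping a "king" arm comes from [AW20].
- Testing a random subset of the arms while retaining the rest comes from [HYZ24]. The resulting quantity $\kappa'$ governs the sample complexity of best arm retention [CHZ25].

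Elimination by confidence bounds [EMM06] and the likelihood method [MT04] are standard.

In collaborative bandits [HKK+13, WHCW20, KZ24], every player can pull every arm and the scarce resource is communication. Players with fixed subsets of the arms appear in [YCP+21]. We know of no earlier work on cooperating players with limited passes and arm memory. The exponents $\alpha_q$ also arise with limited batches [PRCS16, GHRZ19] and limited switches [SX19]. In [SX19], as in Theorem 2, the rate depends on a quotient and a remainder.

### 1.4 Organization of the paper

Section 2 gives the model and common tools. Section 3 proves Theorem 3, which shows the main idea in its simplest form. Sections 4 and 5 prove the upper bounds for small and large teams. Section 6 explains the lower bounds informally, and Section 7 proves them.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $L=\lceil\log_2(nKT)\rceil$. Then $L\ge4$ and $L=\Theta(\log T)$. We write $\mathbb E[X;\mathcal A]$ for $\mathbb E[X\mathbf 1_{\mathcal A}]$.

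### 2.1 Streaming MAB with $K$ players

Arm $j\in[n]$ has a reward distribution on $[0,1]$ with mean $\mu_j$. We fix a best arm $*$. Each player has a memory of $m$ slots, initially empty, and its own stream of $P$ passes. Every pass shows every arm once. An adversary chooses each next arm among those remaining in the pass, knowing the history so far.

In each round, the players first read and drop any number of arms. A read requires a free slot. It reveals the next arm of that player's stream and stores it, unless it is already stored. Then every player pulls one arm in its own memory and receives an independent reward. All labels, rewards and random choices are public and may be remembered. For $K=1$, this is the less restrictive memory model discussed in [HYZ24].

If player $a$ pulls $A_{t,a}$ in round $t$, the regret is
$$\mathbb E\sum_{t=1}^T\sum_{a=1}^K(\mu_*-\mu_{A_{t,a}}).$$
A player has *lost* an arm if the arm is neither in its memory nor in the unread part of its stream. This happens only if it drops the arm after reading it in pass $P$.

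Every MAB algorithm with $T'\ge n$ pulls has regret $\Omega(\sqrt{nT'})$ on some Bernoulli instance [ACFS02, Theorem 5.1 and its proof]. One unrestricted player with $KT$ pulls can simulate the team, so
$$R^*=\Omega(\sqrt{nKT}).\tag{1}$$

### 2.2 Confidence bounds and cautious algorithms

Let $w(s)=\min\{1,\sqrt{L/s}\}$, with $w(0)=1$ and $w(\infty)=0$. We often use
$$w(\lfloor z\rfloor)\le\sqrt{2L/z}\qquad(z>0).\tag{2}$$

Let $N_j(t)$ be the team's number of pulls of arm $j$ in the first $t$ rounds, and let $N_j$ be its current value. Let $\hat\mu_{j,s}$ be the mean of the first $s$ rewards of arm $j$, with $\hat\mu_{j,0}=0$. Pulls within a round are ordered by player. Let $\mathcal E$ be the event that $|\hat\mu_{j,s}-\mu_j|\le w(s)$ for all $j$ and all $s\le KT$. Hoeffding's inequality gives $\Pr[\mathcal E^c]\le2nKTe^{-2L}\le2/(nKT)$.

Define
$$\mathrm{LCB}_j=\max_{s\le N_j}\big(\hat\mu_{j,s}-w(s)\big),\qquad \mathrm{UCB}_j=\min_{s\le N_j}\big(\hat\mu_{j,s}+w(s)\big).$$
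Arm $j$ is *active* if $\mathrm{UCB}_j\ge\max_i\mathrm{LCB}_i$. An inactive arm stays inactive, and on $\mathcal E$ the arm $*$ is always active. A player's *king* is a stored arm of largest LCB, with ties broken as the player likes.

We call an algorithm *cautious* if it obeys two rules. No player drops its current king. A player pulls an inactive arm only when it has lost all active arms, and it then pulls its king.

Let $\nu_a$ be the value of $N_*$ when player $a$ loses $*$, with $\nu_a=\infty$ if it never does.

**Lemma 4.** *The regret of a cautious algorithm is at most*
$$O(\sqrt{nKTL})+\underbrace{2K\sum_{t=1}^T\mathbb E\big[w(N_*(t-1));\mathcal E\big]}_{\text{waiting cost}}+\underbrace{2T\sum_{a=1}^K\mathbb E\big[w(\nu_a);\mathcal E\big]}_{\text{loss cost}}.$$

*Proof.* The event $\mathcal E^c$ contributes $O(1)$, so assume $\mathcal E$. An arm $j$ that is active in round $t$ satisfies
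$$\mu_*-\mu_j\le2w(N_j(t-1))+2w(N_*(t-1)).$$
If the $s$-th pull of $j$ occurs in round $t$, then $N_j(t-1)\ge s-K$. Hence the first term sums over all pulls to at most $2\sum_j(K+2\sqrt{LN_j(T)})=O(\sqrt{nKTL})$. The second term gives the waiting cost.

If player $a$ pulls an inactive arm, it has lost $*$. When it did so, its king had LCB at least $\mathrm{LCB}_*\ge\mu_*-2w(\nu_a)$. The LCB of a player's king never decreases, so this pull costs at most $2w(\nu_a)$. ∎

**Following.** A player without other instructions *follows*. If it stores active arms, it pulls them in cyclic order. Otherwise, it drops everything except its king, reads the next arm, and repeats. If its stream is exhausted and it stores no active arm, it pulls its king. Following never drops an active arm.

**Sweeping.** An arm $j$ is *$N$-settled* if it is inactive or $N_j\ge N$. Suppose that in each of $r$ rounds, each of $g$ players pulls an arm of a set $D$ that is not $N$-settled at the start of the round. Each arm receives at most $N+g-1$ such pulls, so
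$$rg\le|D|(N+g-1).\tag{3}$$

For disjoint sets $H,U$ with $|H|\le m-2$, a player runs $\mathrm{Sweep}(H,U,N,p)$ by repeating the first applicable step:

1. If it stores an arm of $U$ that is not $N$-settled, it pulls that arm.
2. If pass $p$ is unfinished, it drops all arms outside $H$ except its king and reads the next arm.
3. It stops and resumes following.

The player is *ready* for this sweep if it still stores every active arm of $H\cup U$ that it has already read in pass $p$. When a ready player stops, all arms of $U$ are $N$-settled and it stores all active arms of $H$. A sweep drops an arm of $U$ only when that arm is $N$-settled, and it drops nothing once pass $p$ is finished. Both following and sweeping are cautious.

## 3 Upper Bound Analysis for the $m=2$ Case

We prove Theorem 3. In this section the players use only their own observations and one shared number.

### 3.1 The algorithm

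Let $r=\min\{q,L\}$ and $\rho=2n^{1-\alpha_r}T^{\alpha_r}\ge2\sqrt{nT}$. Put $x_{r+1}=T$ and $x_i=nx_{i+1}^2/\rho^2$ for $i\le r$. Then
$$x_i\le x_{i+1}/4,\qquad x_1\le\rho,\qquad x_{i+1}\sqrt{n/x_i}=\rho.$$

The players share a threshold $\theta$, initially $0$. Each player has a current arm, together with the number $s$ and the mean $\hat\mu$ of its own pulls since reading that arm. It pulls the arm until $\hat\mu+w(s)<\theta$, and then leaves it for the next arm of its stream.

There are $r$ *turns*. Turn $i=(p-1)K+a$, where $a\in[K]$, starts after round $\lfloor x_i\rfloor$. It ends when player $a$ leaves the last arm of its pass $p$. During the turn, player $a$ does the following.

- It also leaves an arm as soon as $s\ge\lfloor x_i/n\rfloor$.
- Among the arms it leaves, it keeps the one with the largest $\hat\mu-w(s)$ in its second slot.
- At the end it broadcasts this largest value, which replaces $\theta$ if it exceeds $\theta$.

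A player with no further arm to read pulls its kept arm, or its last arm if it has kept none.

### 3.2 The analysis

*Proof of Theorem 3.* With probability $1-O(L/T)$, every estimate formed in the first $L+1$ passes of any player is within $w(s)$ of the true mean. Assume this event.

Then $\theta\le\mu_*$, so outside its own turns a player never leaves $*$. Hence at the start of turn $i=(p-1)K+a$, player $a$ is in pass $p$, and $*$ is current or still to come in that pass. In particular, no player enters more than $L+1$ passes.

Turn $i$ ends by round $2x_i$. By (2), its broadcast value is at least $\mu_*-2\sqrt{2Ln/x_i}$, and so is the mean of the kept arm.

A pull of a current arm costs at most $(\mu_*-\theta)+2w(s)$. A player visits at most $n(L+1)$ stream positions, so the terms $w(s)$ sum to $\tilde O(\sqrt{nT})$. The terms $\mu_*-\theta$, together with any pulls of the kept arm after the last turn, cost at most
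$$2x_1+\sum_{i=1}^r2x_{i+1}\cdot2\sqrt{2Ln/x_i}=\tilde O(\rho).$$
This proves the claim if $r=q$. If $r=L$, then $\rho=2\sqrt{nT}\,(T/n)^{1/(2^{L+2}-2)}=O(\sqrt{nT})$, and the claim follows again. ∎

## 4 Upper Bound Analysis for the Small Team Case

Let $\Gamma=4L^2$. This section proves the upper bounds of Theorems 1 and 2 when $K<\Gamma$. The main case is $Km<n$ with either $P\ge2$ or $K=1$, which we assume until the end of Proposition 5.

### 4.1 The algorithm

Each player is responsible for a *home set* of $m-2$ arms. A turn needs to test only the arms outside all home sets.

Put $\kappa_i=\kappa$ for $i<q$ and $\kappa_q=\kappa'$. Given $\rho\ge2\sqrt{nT}$, define $x_{q+1}=T$ and $x_i=\kappa_ix_{i+1}^2/\rho^2$. Since $\kappa_i\le n$, we have
$$x_i\le\frac{x_{i+1}}4,\qquad x_{i+1}\sqrt{\frac{\kappa_i}{x_i}}=\rho,\qquad x_1=\rho\Big(\frac\Phi\rho\Big)^{2^{q+1}-1}.\tag{4}$$
Here we take $\rho=\Phi+2\sqrt{nT}$, so that $x_1\le\rho$.

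**Initialization.** For $a=K,K-1,\dots,1$, player $a$ reads until it has seen $m-2$ arms outside $H_{a+1}\cup\dots\cup H_K$. These arms form its home set $H_a$. Before each read, it drops the arms of $H_{a+1}\cup\dots\cup H_K$ other than its king. This ends within pass 1.

**Turn $i=(p-1)K+a$, for $i=1,\dots,q$.** After round $\lfloor x_i\rfloor$:

1. Let $V_i=[n]\setminus\bigcup_{a'\ne a}H_{a'}$ if $i<q$, and let $V_q=[n]$.
2. Replace $H_a$ by a uniformly random $(m-2)$-subset of $V_i$, and put $U_i=V_i\setminus H_a$.
3. Player $a$ runs $\mathrm{Sweep}(H_a,U_i,\lfloor x_i/|U_i|\rfloor,p)$.

### 4.2 The analysis

**Proposition 5.** *This algorithm has regret $O(K^{7/2}L^{3/2}\rho)$.*

*Proof.* By (3), turn $i$ takes at most $\lfloor x_i\rfloor$ rounds. It therefore ends by round $2x_i$, and the turns do not overlap.

Player $a$ is ready for its sweep in pass $p$. Indeed, following drops no active arm, and its earlier sweeps drop nothing once pass $p$ has begun. It remains to consider arms dropped during initialization, when $p=1$. If $K=1$, there are none. Otherwise $i<q$, and these arms lie in $H_{a+1},\dots,H_K$, which have not yet changed and are disjoint from $V_i$.

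Consequently, outside its turns every player stores all active arms of its home set. After turn $i$, every arm is either in a home set or is a $\lfloor x_i/|U_i|\rfloor$-settled arm of $U_i$.

For $i<q$, we have $|U_i|=n-K(m-2)\le3K(n-Km)$ and $|V_i|\ge n/K$. Also $|U_q|\le3(n-m)$. Since $\Pr[*\in U_i]\le|U_i|/|V_i|$, (2) and (4) give
$$x_{i+1}\Pr[*\in U_i]\;w\big(\lfloor x_i/|U_i|\rfloor\big)=O\big(K^{5/2}\sqrt L\,\rho\big).\tag{5}$$

On $\mathcal E$, the arm $*$ can be lost only in turn $q$, and only if $*\in U_q$. So (5) with $i=q$ bounds the loss cost.

We now bound $\sum_t\mathbb E[w(N_*(t-1));\mathcal E]$. The rounds $t\le2x_1$ contribute at most $2\rho$. Divide the rest into the intervals $I_i=(2x_i,2x_{i+1}]\cap[T]$, of which at most $L$ are nonempty.

On $I_i$, the contribution of the event $*\in U_i$ is bounded by twice the left side of (5). If $*\notin U_i$, some player stores $*$ and follows throughout $(2x_i,x_{i+1}]$, so it pulls $*$ at least once every $m$ rounds. The $s$-th round of $I_i$ is preceded by at least
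$$\min\{s-1,\lfloor x_{i+1}/2\rfloor\}\ge\lfloor s/4\rfloor$$
of these rounds. This case therefore contributes at most $\sum_{s\le T}\sqrt{8mL/s}=O(\sqrt L\,\rho)$. Summing over $i$ and applying Lemma 4 completes the proof. ∎

Two cases remain for $K<\Gamma$.

*The case $P\ge2$ and $Km\ge n$.* Cover $[n]$ by $K$ sets of size $m$. Before the first pull, each player loads one of these sets from pass 1, and afterwards it follows. The loading is cautious because all LCBs are equal at that time. On $\mathcal E$, nobody loses $*$, and it is pulled at least once every $m$ rounds. Lemma 4 gives regret $O(K\sqrt{nTL})=\tilde O(\sqrt{nKT})$.

*The case $P=1$.* Each player runs the one-player algorithm of Proposition 5 separately. The total regret is $\tilde O(\sqrt{nT}+(n-m)(T/n)^{2/3})$. This suffices, because the term $l=1$ of $\Psi$ is $n^{1/3}T^{2/3}f_1$ and $f_1\ge(n-m)/n$.

## 5 Upper Bound Analysis for the Large Team Case

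Assume $K\ge\Gamma$. Put $\rho=\sqrt{nKT}$ if $P\ge2$, and $\rho=\sqrt{nKT}+2\Psi$ if $P=1$.

### 5.1 The schedule

We divide time into consecutive phases. Phase $e\ge1$ has parameters
$$\tau=2^{e-1}\rho/K\ge n,\qquad \lambda=\frac\rho T\sqrt{\frac\tau n},\qquad y=\min\{K,\lambda^2\},$$
and it lasts $\lceil4L\tau\rceil$ rounds or until the game ends. There are at most $L$ phases. Each phase employs at most $K/L$ *fresh* players, meaning players who have only followed so far. Everyone else follows. In every phase,
$$\lambda^2\ge\frac{\rho^3}{nKT^2}.\tag{6}$$

**Lemma 6.** *If every completed phase leaves all arms $\lfloor y\tau/(\Gamma n)\rfloor$-settled, the waiting cost is $\tilde O(\rho)$.*

*Proof.* The first phase contributes $O(L\rho)$. A completed phase has $\tau\le T$, so $\rho^2\ge nKT$ implies $y\ge nK^2\tau/\rho^2$. By (2), the next phase then contributes $\tilde O\big(K\tau\sqrt{n/(y\tau)}\big)=\tilde O(\rho)$. ∎

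By Lemma 4, it suffices to meet this condition with loss cost $\tilde O(\rho)$ per phase.

### 5.2 Several passes or small memory

Suppose that $P\ge2$, or that $P=1$ and $b>L$. In each phase, $g=\lceil y/\Gamma\rceil$ fresh players simultaneously run $\mathrm{Sweep}(\emptyset,[n],\lfloor g\tau/n\rfloor,1)$.

Fresh players are ready. So when one of them stops, all arms are settled, and the others stop without further pulls. By (3), this takes at most $\tau+n\le2\tau$ rounds, and the condition of Lemma 6 holds.

If $P\ge2$, the loss cost is zero. If $P=1$ and $b>L$, then $K^{\gamma_{b-1}}\ge K^{1/3}/2$. Thus $\rho\ge(nK)^{1/3}T^{2/3}$, and (6) gives $\lambda\ge1$. Hence $g\le\lambda^2$, and the loss cost of the phase is at most
$$2Tg\sqrt{2Ln/(g\tau)}=O(\sqrt L\,\rho).$$

### 5.3 A single pass with large memory

Now let $P=1$ and $b\le L$. Put $u=m-1$ and $d=fu$. Then $d$ is an integer in $[1,u]$, and $n=1+bu+d$. For a given phase, define
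$$y_0=K,\qquad y_l=\min\big\{y_{l-1},\ \lambda f_l^{-3/2}\sqrt{y_{l-1}}\big\}\quad(1\le l\le b).$$

**Lemma 7.** *We have $y_b\ge y$ and $y_b\ge1$.*

*Proof.* The first inequality follows by induction from $\lambda\sqrt y\ge y$. It implies the second if $\lambda^2\ge K$.

Otherwise, put $z_0=K$ and $z_l=f_l^{-3/2}\lambda^{2-2^{1-l}}K^{2^{-l}}$. Then $y_l=z_l$ for $l<b$, and $y_b=\min\{z_{b-1},z_b\}$. For $l\ge1$, the inequality $z_l\ge1$ is equivalent to
$$\lambda^2\ge f_l^{3\alpha_{l-1}}K^{3\gamma_l-1}.$$
This follows from (6) and $\rho\ge\Psi$. ∎

**The algorithm.** For $l=0,\dots,b$, tier $l$ consists of $g_l=\lceil y_l/\Gamma\rceil$ fresh players. The tiers are disjoint and use at most $2L\cdot2K/\Gamma=K/L$ players in total. We maintain a set $C_l$ of arms that tier $l$ may discard, starting with $C_0=\emptyset$. The stages $l=0,\dots,b$ are run in order, and players follow outside their own stage.

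1. Each player $a$ of tier $l$ reads until the read part of its stream contains $u$ arms outside $C_l$, or until the stream ends. Before each read, it drops the arms of $C_l$ other than its king. Let $S_a$ be the first $u$ arms of its stream outside $C_l$, or all such arms if there are fewer. For $l=0$, use $m$ in place of $u$.
2. If $l\ne b-1$, let $D=[n]$. If $l=b-1$, draw $D$ by including each arm independently with probability $\pi=\min\{1,16Lf\}$. Put $N=\lfloor g_l\tau/|D|\rfloor$.
3. As long as every player $a$ of the tier has an arm in $S_a\cap D$ that is not $N$-settled, each of them pulls such an arm. Once some player $a$ has none, put $C_{l+1}=C_l\cup(S_a\cap D)$.

A draw with $\pi<1$ is *bad* if $|D|>2\pi n$, or if $|S_a\cap D|<2d$ for some player $a$ of the tier. After a bad draw, all players follow for the rest of the game.

**The analysis.** In step 1, a player stores at most $m-1$ arms before each read, so a slot is free. It has never dropped an active arm of $S_a$, so step 3 is feasible. By (3), each stage takes at most $2\tau$ rounds, and the $b+1$ stages fit in the phase.

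The sets $S_a$ have full size in all stages $l\le b-1$, and $|C_l|=1+lu$ for $1\le l\le b-1$. They are determined before $D$ is drawn. If $\pi<1$, then $|D|$ and each $|S_a\cap D|$ have mean at least $16Ld$. Chernoff's bounds give probability at most $e^{-2L}$ for each way in which a draw can be bad. There are at most $2K$ such events in the whole game. They add $O(1)$ to the waiting and loss costs, and we disregard them.

If $\pi=1$, then $|C_b|=1+bu\ge n-u$. If $\pi<1$, then $|C_b|\ge(b-1)u+2d\ge n-u$. In both cases $C_{b+1}=[n]$. Since the $g_l$ are nonincreasing, every arm of $C_{l+1}$ is $\lfloor g_l\tau/n\rfloor$-settled at the end of stage $l$. Together with Lemma 7, this gives the condition of Lemma 6.

For the loss cost, Lemma 7 gives $y_l/\Gamma\le g_l\le y_l$. Therefore
$$c_l:=Tg_l\sqrt{\frac n{g_{l-1}\tau}}\le\sqrt\Gamma\,\rho\,f_l^{-3/2}\qquad(1\le l\le b).$$
On $\mathcal E$, a player of tier $l$ loses $*$ only if $*\in C_l$. So tier $0$ costs nothing, and a tier $1\le l<b$ costs $O(\sqrt L\,c_l)=\tilde O(\rho)$.

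For tier $b$, the case $*\in C_{b-1}$ requires $b\ge2$. It costs $O(\sqrt L\,c_{b-1})$, since $g_b\le g_{b-1}$. The case $*\in C_b\setminus C_{b-1}$ has probability at most $\pi$, and in it $*$ has been pulled at least $\lfloor g_{b-1}\tau/(2\pi n)\rfloor$ times. It costs $O(\sqrt L\,\pi^{3/2}c_b)=\tilde O(\rho)$.

This completes the upper bounds of Theorems 1 and 2.

## 6 Informal Elaboration on the Lower Bounds

This section is only a guide to the proofs. Treat $n$ as a constant, suppose that the worst-case regret is $R$, and run the algorithm on fair coins.

**Multi-pass.** An arm pulled $N$ times might be better than the others by $1/\sqrt N$. It therefore cannot stay outside all memories for much more than $R\sqrt N$ rounds. If $Km<n$, some arm is always outside, so the team must fetch missing arms by the times $R,R^{3/2},R^{7/4},\dots$

The adversary shows missing arms last, so each fetch uses up somebody's pass. After $q$ fetches, at time $t\approx R^{2-2^{1-q}}$, some player has no pass left and has lost an arm. This requires $T\lesssim R\sqrt t$, that is, $R\gtrsim T^{\alpha_q}$.

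**Single pass.** Somebody must reach the last arm by time $t\approx R/K$. Let $M_i$ be the number of players beyond position $1+i(m-1)$ at that time, and let $M_0=K$. Each of these players has made an irreversible choice involving arms that at most $M_{i-1}$ players could sample. Hence
$$\frac{M_iT}{\sqrt{tM_{i-1}}}\lesssim R.$$
Combining these inequalities with $M_b\ge1$ gives $R\gtrsim K^{\gamma_b}T^{2/3}$.

## 7 Lower Bound Analysis

Fix an algorithm and a rule for ordering the streams that depends only on the history. Let $R$ be the worst-case regret over Bernoulli instances under this rule. Put $\bar R=30L^{3/2}R+nK$. The argument for (1) gives $R=\Omega(\sqrt{nKT})$, so $\bar R=\tilde O(R)$. We write $\Pr_0$ and $\mathbb E_0$ for the instance in which all arms are fair coins.

### 7.1 Likelihood ratio

We use two kinds of pairs $(J,\sigma)$. In the first, $J=\{j\}$ and $\sigma=+1$. In the second, $J=\{z+1,\dots,n\}$ with $1\le z<n$, and $\sigma=-1$. A pull is *wrong* for the pair if it is outside $J$ when $\sigma=+1$, or inside $J$ when $\sigma=-1$.

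Let $N_J(t)$ be the number of pulls in $J$ during the first $t$ rounds. Let $Z_J(t)$ be the number of ones minus the number of zeros among their rewards. Let $\mathcal G$ be the event that $|Z_J(t)|\le2\sqrt{LN_J(t)}$ for all these $J$ and all $t$. Under $\Pr_0$, the successive rewards from $J$ are independent fair coins. So Hoeffding's inequality gives
$$\Pr_0[\mathcal G^c]\le4nKTe^{-2L}\le1/40.$$

**Lemma 8.** *Fix $(J,\sigma)$ and $t\le T$. Let $Y\ge0$ be determined by the first $t$ rounds, and suppose that every run contains at least $Y$ wrong pulls in the whole game. Then*
$$\mathbb E_0\Big[\frac{Y}{\sqrt{N_J(t)+1}};\mathcal G\Big]\le\bar R.$$

*Proof.* For $N\ge1$, put $\varepsilon=1/(8\sqrt{NL})$ and change the means in $J$ to $1/2+\sigma\varepsilon$. Each wrong pull then costs $\varepsilon$, so the expectation of $Y$ on the new instance is at most $R/\varepsilon$.

We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. So the likelihood ratio of the new instance to the fair one, over the first $t$ rounds, is at least
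$$\exp\big(2\sigma\varepsilon Z_J(t)-4\varepsilon^2N_J(t)\big).$$
This is at least $1/2$ whenever $N_J(t)\le N$ and $|Z_J(t)|\le2\sqrt{LN_J(t)}$. Hence
$$\mathbb E_0\big[Y;\{N_J(t)\le N\}\cap\mathcal G\big]\le16R\sqrt{NL}.$$

Apply this with $N=2^i$ for $0\le i\le L$. The least such $i$ with $N_J(t)\le2^i$ satisfies $N_J(t)+1\ge2^{i-1}$. Summing over $i$ gives the bound $16\sqrt{2L}\,(L+1)R\le\bar R$. ∎

### 7.2 Multi-pass

Let $P\ge2$. By (1), we may assume $\Phi\ge2\sqrt{nKT}$. Then $k:=n-Km\ge1$ and $\Phi\ge2n$. Since $\Phi\le\sqrt{nT}\,(T/n)^{1/(2^{q+2}-2)}$, we also have $K\le q\le L$.

Take the sequence in (4) with $\rho=\Phi$, so that $x_1=\Phi$. Put $t_0=0$ and $t_i=\lfloor x_i\rfloor$. Then $t_i-t_{i-1}\ge x_i/2$ for $1\le i\le q+1$. For $i\le q$, *epoch $i$* consists of the rounds in $(t_{i-1},t_i]$.

Let $U_1=\{n\}$. For $1\le i<q$, at least $k$ arms are stored by nobody at the end of round $t_i$. Let $U_{i+1}$ consist of the $\lceil k/2\rceil$ least pulled among them. Each of these has at most $2Kt_i/k$ pulls, so
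$$N_j(t_i)+1\le3Kx_i/k\qquad(j\in U_{i+1}).\tag{7}$$
During epoch $i$, an arm of $U_i$ is *pending* until somebody reads it in that epoch.

**The order.** The adversary shows a pending arm only when all remaining arms of that pass are pending. Subject to this, it shows the smallest available label.

Put $h=k/(4q)$. Epoch 1 *succeeds* if arm $n$ is read. A later epoch succeeds if at most $h$ arms are pending at its end.

**Lemma 9.** *If all $q$ epochs succeed, some player has lost at least $\frac34(n-m)$ arms by the end of round $t_q$.*

*Proof.* Regard the $KP$ passes of the team as distinct objects. We show by induction that after epoch $i$, we can mark $i$ passes that together have at most $(i-1)h$ unread positions.

For $i=1$, mark the pass in which arm $n$ is first read. By the order rule, that read finishes the pass.

In epoch $i+1$, at least $k/2-h>(i-1)h$ arms cease to be pending. So at least one pending arm is read from an unmarked pass. Take the last such read. Immediately after it, all remaining arms of its pass are pending. At most $h$ of them stay pending until the epoch ends. Each of the others is later read from a previously marked pass, which removes one unread position there. Marking the new pass therefore gives a net increase of at most $h$ unread positions over the epoch. This proves the induction step.

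Since $q>K(P-1)$, some player has all $P$ of its passes marked. At most $qh\le(n-m)/4$ positions remain in its stream, and it stores at most $m$ arms. It has lost all other arms. ∎

*Proof of the lower bound in Theorem 1.* Apply Lemma 8 to $(\{n\},+1)$ at time $t_1$, with $Y=Kt_1$ if epoch 1 fails and $Y=0$ otherwise. This gives
$$\Pr_0[\text{epoch 1 fails},\mathcal G]\le2\bar R/\Phi.$$

If $j$ is pending at the end of epoch $i+1$, nobody has pulled it in that epoch. Apply Lemma 8 to $(\{j\},+1)$ at time $t_{i+1}$, with $Y=Kx_{i+1}/2$ on this event and $Y=0$ otherwise. By (7),
$$\Pr_0[j\text{ is pending at the end of epoch }i+1,\ \mathcal G]\le\frac{4\bar R}{x_{i+1}}\sqrt{\frac{x_i}k}.$$
Summing over $j$ and using Markov's inequality and (4), we obtain
$$\Pr_0[\text{epoch }i+1\text{ fails},\mathcal G]\le\frac nh\cdot\frac{4\bar R}{x_{i+1}}\sqrt{\frac{x_i}k}=\frac{16q\bar R}\Phi.$$

At most $(n-m)/4$ arms have more than $4Kx_q/(n-m)$ pulls at time $t_q$. So if all epochs succeed, Lemma 9 gives at least $(n-m)/2$ arms $j$ that some player has lost and that satisfy $N_j(t_q)+1\le5Kx_q/(n-m)$. A player who has lost $j$ makes at least $T/2$ wrong pulls for $(\{j\},+1)$. Lemma 8 and Markov's inequality give
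$$\Pr_0[\text{all epochs succeed},\mathcal G]\le\frac{2n}{n-m}\cdot\frac{2\bar R}T\sqrt{\frac{5Kx_q}{n-m}}\le\frac{9\sqrt K\,\bar R}\Phi.$$

Adding these bounds yields $39/40\le(16q^2+9\sqrt K)\bar R/\Phi$. Since $K\le q\le L$, we conclude that $R=\tilde\Omega(\Phi)$. ∎

**Proposition 10.** *Let $P\ge2$.*

*(a) If $m\le n/(8Kq)$, the lower bound of Theorem 1 holds when every pass has the order $1,\dots,n$.*

*(b) For fixed $n,m,K,P$ with $Km<n$, the lower bound $\tilde\Omega(T^{\alpha_q})$ holds against orders that are fixed in advance and unknown to the players.*

*Proof.* (a) Keep the same epochs and put $h=n/(8q)$. Let $U_1=[n]$. Let $U_{i+1}$ contain all arms that are stored by nobody at time $t_i$ and have at most $Kx_i/h$ pulls. Then $|U_{i+1}|\ge n-Km-h\ge n-2h$. Any epoch now succeeds if at most $h$ arms remain pending.

An arm with at most $Kx_i/h$ pulls has $\sqrt{N_j+1}=\tilde O(\sqrt{x_i/n})=\tilde O(x_{i+1}/\Phi)$. As above, a given arm stays pending through a given epoch, with $\mathcal G$ holding, with probability $\tilde O(R/\Phi)$. Since $n/h=8q$, the same bound holds for the failure of an epoch.

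If all epochs succeed, the team makes at least $q(n-3h)\ge K(P-1)n+n/2$ reads. Some player has then read at least $n/(2K)$ arms of its last pass. Since $m,h\le n/(8K)$, it has lost at least $n/(4K)$ arms with at most $Kx_q/h$ pulls each. By Lemma 8 and Markov's inequality, this happens together with $\mathcal G$ with probability $\tilde O(R/\Phi)$. Adding the bounds proves (a).

(b) Fix the rewards and the algorithm's random bits. The run under our adaptive rule coincides with the run under one of the $(n!)^{KP}$ fixed choices of orders. All gaps are nonnegative, so the regret under the adaptive rule is at most the sum of the regrets under these choices. ∎

### 7.3 Single pass

Let $P=1$, and give every player the order $1,\dots,n$.

**Proposition 11.** *Let $u\ge m-1$, $1\le l\le L$ and $1\le d\le u$ be integers with $1+lu+d\le n$. Then*
$$R=\tilde\Omega\big(u^{1/3}T^{2/3}K^{\gamma_l}(d/u)^{\alpha_{l-1}}\big).$$

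*Proof.* Put $t=\lceil4\bar R/K\rceil$, so that $n\le t\le5\bar R/K$. If $t>T/2$, then $\bar R\ge KT/10$ and we are done. So assume $t\le T/2$. All quantities below are taken at the end of round $t$. Lemma 8 gives
$$\Pr_0[\text{nobody has read arm }n,\ \mathcal G]\le\bar R/(Kt)\le1/4.$$

Put $z_0=0$ and $z_i=1+iu$ for $i\ge1$. For $1\le i\le l$, define
$$B_i=(z_{i-1},z_i+u]\cap[n],\qquad J_i=(z_{i-1},n]\cap[n],\qquad v_{ij}=\frac{j-z_{i-1}}u\quad(j\in B_i).$$
Then $|B_i|\le3u$ and $v_{ij}\le3$. Let $\ell_j$ be the number of players who have lost arm $j$. For $i\ge2$, let $\ell'_i$ be the number who have lost all arms outside $J_i$. Put
$$W=\sum_{i=1}^l\sum_{j\in B_i}\frac{\ell_j}{v_{ij}\sqrt{N_j+1}}+\sum_{i=2}^l\frac{u\,\ell'_i}{\sqrt{N_{J_i}+1}}.$$
Apply Lemma 8 to $(\{j\},+1)$ with $Y=\ell_jT/2$, and to $(J_i,-1)$ with $Y=\ell'_iT/2$. We obtain
$$\mathbb E_0[W;\mathcal G]\le\frac{2\bar R}T\,lu(\ln n+2)\le\frac{4L^2u\bar R}T.$$
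By Markov's inequality, there is a run in which somebody has read arm $n$ and $W\le16L^2u\bar R/T$. Fix such a run.

Let $r_a$ be the number of arms read by player $a$. For $0\le i\le l$, define
$$\phi_i(a)=\min\Big\{1,\frac{(r_a-z_i)_+}u\Big\},\qquad M_i=\sum_a\phi_i(a)^{3/2}.$$
We have $M_0\le K$. The player who has read arm $n$ gives $M_i\ge1$ for $i<l$ and $M_l\ge(d/u)^{3/2}$. We claim that
$$M_i\le20\,Wu^{-3/2}\sqrt{tM_{i-1}}\qquad(1\le i\le l).\tag{8}$$

If player $a$ has pulled $j\in B_i$, then $j\le r_a$, and so $v_{ij}\le3\phi_{i-1}(a)$. Each player has made $t$ pulls. Hence
$$Q:=\sum_{j\in B_i}v_{ij}^2(N_j+1)\le9tM_{i-1}+27u\le36tM_{i-1}.$$

Consider a player with $\phi_i(a)=s/u>0$. It has read at least $u+s$ arms of $B_i$, and at least $u+s+1$ if $i=1$. It stores at most $u+1$ arms. Let $X$ be the set of arms of $B_i$ that it has lost. There are two cases.

*Case 1: $X\ne\emptyset$.* Then $|X|\ge\max\{1,s-1\}\ge s/2$. Hölder's inequality gives
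$$|X|^{3/2}\le\sqrt Q\sum_{j\in X}\frac1{v_{ij}\sqrt{N_j+1}}.$$
Summing over all such players, their contribution to $M_i$ is at most
$$(2/u)^{3/2}\sqrt Q\,W\le18Wu^{-3/2}\sqrt{tM_{i-1}}.$$

*Case 2: $X=\emptyset$.* Then $i\ge2$, $s=1$, and the player's memory is filled with arms of $B_i$. So it has lost every arm outside $J_i$. Such players contribute at most $u^{-3/2}\ell'_i$ to $M_i$.

Any player who has pulled an arm of $J_i$ contributes at least $u^{-3/2}$ to $M_{i-1}$. Hence $N_{J_i}+1\le2tu^{3/2}M_{i-1}$, and
$$\ell'_i\le\frac Wu\sqrt{N_{J_i}+1}\le2W\sqrt{tM_{i-1}}.$$
The two cases together prove (8).

Thus $M_i\le\lambda\sqrt{M_{i-1}}$ with $\lambda=320L^2(\bar R/T)\sqrt{t/u}$. Iterating gives
$$(d/u)^{3/2}\le\lambda^{2-2^{1-l}}K^{2^{-l}},\qquad\text{that is,}\qquad \lambda^2\ge(d/u)^{3\alpha_{l-1}}K^{3\gamma_l-1}.$$
Since $t\le5\bar R/K$, we have $\lambda^2=\tilde O\big(R^3/(uKT^2)\big)$, and the proposition follows. ∎

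*Proof of the lower bound in Theorem 2.* If $b\le L$, take $u=m-1\ge n/(L+2)$. Applying Proposition 11 for each $l\le b$ with $d=f_lu$ gives $R=\tilde\Omega(\Psi)$.

If $b>L$, take $l=L$ and $d=u=\lfloor(n-1)/(L+1)\rfloor\ge m-1$. Then $u=\Omega(n/L)$ and $K^{\gamma_L}\ge K^{1/3}/2$. This gives $R=\tilde\Omega((nK)^{1/3}T^{2/3})$, and $\Psi\le(nK)^{1/3}T^{2/3}$. Together with (1), this completes the proof. ∎
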